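\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{The Price of Security in the ``Consecutive Complete--$S$'' PICOD Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pliable Index CODing (PICOD) each user asks for any $t$ of the $m$ messages that it does not already have.
In the ``consecutive complete--$S$'' problem, all side information sets with sizes from $\smin$ to $\smax$ occur.
Liu and Tuninetti proved that its optimal code length is $\min\{m-\smin,\smax+t\}$, where the second term is attained by sending messages in the clear.
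This paper studies the problem when an eavesdropper holding any $e$ messages must learn nothing about any other single message.
For $0\le e\le\smin-2$ and $\theta=(e+1)/\smin$, we give a vector linear code of length
$\ell_0=\min\{m-\smin,\,(1-\theta)(\smax+t)+\theta(m-\smin)\}$.
We prove that no code, linear or not, is shorter if $\smax+t\ge3\smin$ or $m\ge 6\smin^2/(1-\theta)^2$.
For each $\smin$ this leaves out only finitely many instances.
For every $m$, the length $\ell_0$ is within $\theta<1$ of the optimum provided $e+1\le\smin-\sqrt{\smin}$, and a gap of $\theta$ can occur. For the remaining $e\le\smin-2$ the gap is $O(m^{1/3})$.
Scalar linear codes, which are optimal without security, can be longer by an unbounded factor.
The converse peels the sets of messages that users can eventually decode, and uses a theorem of Frankl and Katona to find a part that carries little entropy for its size.
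\end{abstract}

\section{Introduction}
\label{sec:intro}

In Index Coding (IC), a server with $m$ independent messages broadcasts over a noiseless link to users who already hold some of them, and each user must recover a message fixed in advance~\cite{bbjk}.
Pliable Index CODing (PICOD) drops the last requirement: a user is content with any $t$ messages that it lacks~\cite{bf}.

PICOD models content distribution, where the server may know how many messages the users hold but not which ones.
It must then serve every side information set whose size lies in a range $S=[\smin:\smax]$. This is the ``consecutive complete--$S$'' problem.
For a large library, an optimal code simply sends $\smax+t$ messages uncoded, and so hands them to anybody who listens.
We ask how long the broadcast must be if a listener who holds at most $e$ messages is to learn nothing about any other single message.

\paragraph*{\bf Past Work}
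Without security, the optimal length is $\min\{m-\smin,\smax+t\}$.
Brahma and Fragouli~\cite{bf} proved this for linear codes. Liu and Tuninetti proved it for all codes, first for $t=1$~\cite{lt18} and then for every $t$~\cite{lt20}.
The combinatorial core of their proof,~\cite[Claim~4]{lt18}, is a theorem of Frankl and Katona~\cite{fk}, which Frankl and F\"uredi~\cite{ff} had applied to set systems with forbidden intersection sizes.

Our security requirement is the weak security of~\cite{bn}, which was brought to IC in~\cite{dsc}; see also~\cite{ong}.
Work on secure PICOD has mostly asked that the users themselves learn no more than they request, for circular or consecutive side information patterns~\cite{sr,ltprivate,ltsecure,pbks}.
We know of no earlier converse for complete--$S$ PICOD with an eavesdropper.

Polymatroids with forbidden sizes of flats, which are the objects of our converse, also govern recent results on restricted intersections~\cite{kt,lebedev}.
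The closest is that of Lebedev~\cite{lebedev}. He considers the polymatroids that arise here for $e=0$, and finds optimal ones with fractional ranks. His objective is the least average rank increment over all subsets, whereas ours is the total rank.

\paragraph*{\bf Contributions}
Let $0\le e\le\smin-2$ and $\theta=(e+1)/\smin$.
We show that security moves the optimal length a fraction $\theta$ of the way from $\smax+t$ to $m-\smin$, whenever the former is the smaller.
For each $\smin$ this is exact in all but finitely many instances. For the others we bound the gap, by less than one transmission when $e+1\le\smin-\sqrt{\smin}$.
Thus even an eavesdropper with no side information raises the length from a constant to about $m/\smin$.
Messages must in general be split to attain this length, since every secure scalar linear code needs at least about $m/2$ transmissions.

The acyclic subgraph bound used in~\cite{lt18,lt20} does not see the eavesdropper and never exceeds $\smax+t$.
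We keep the ``blocks'' of~\cite{lt18}, that is, the sets of messages that users can eventually know, and attach to each block the entropy that it retains after the broadcast.
We then shrink the full message set block by block, and show that each deleted message accounts for at most about $1-\theta$ units of entropy.
The Frankl--Katona theorem has a new role here. It finds a deletion that is large and yet leaves $e+1$ messages behind, so that security can be applied to what is left.

\paragraph*{\bf Paper Organization}
The model is in Section~\ref{sec:model}. Section~\ref{sec:result} states the results and proves the main theorem, and Section~\ref{sec:conclusion} lists what remains open. Proofs of the claims and of Theorem~\ref{thm:other} are in the Appendix.

\section{System Model}
\label{sec:model}

\paragraph*{\bf Notation}
We write $[i:j]=\{i,\ldots,j\}$ and $[j]=[1:j]$. An $a$-set is a set with $a$ elements. For a set $A$ and an element $i$, we abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ to $A+i$ and $A-i$.

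\paragraph*{\bf System Model}
The server has independent uniform messages $W=(w_1,\ldots,w_m)$ of $k$ bits each, and $W_A=(w_i)_{i\in A}$.
Let $t\ge1$ and $1\le\smin\le\smax\le m-t$.
There is one user for each $A\subseteq[m]$ with $|A|\in S=[\smin:\smax]$, and this user knows $W_A$.
A code consists of an encoder, possibly randomized, that maps $W$ to a codeword $x$ of $\ell k$ bits, and, for each user $A$, a fixed $t$-set $D_A\subseteq[m]\setminus A$ and a decoder that estimates $W_{D_A}$ from $(x,W_A)$.
The code is \emph{$\epsilon$-valid} if each decoder errs with probability at most $\epsilon$ and
\begin{align}
I(w_j;x,W_Y)\le\epsilon k\quad\text{whenever } |Y|\le e,\ j\notin Y.
\label{eq:security}
\end{align}
The optimal length $\ell^*$ is the infimum of those $\ell$ such that, for every $\epsilon>0$, there is an $\epsilon$-valid code of at most $\ell k$ bits with $k\ge1/\epsilon$.
The codes that we construct have zero error and zero leakage.
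If $e\ge\smin$ the eavesdropper can act as a user and the problem is infeasible, so we assume $0\le e\le\smin-1$.

\section{Main Result}
\label{sec:result}

Put $\theta=(e+1)/\smin$, $\gamma=\smin-e-1$ and
\begin{align}
\ell_0=\min\{&m-\smin,\notag\\
&(1-\theta)(\smax+t)+\theta(m-\smin)\}.
\label{eq:l0}
\end{align}

\begin{thm}
\label{thm:main}
For the secure consecutive complete--$S$ PICOD problem with $0\le e\le\smin-2$, a vector linear code achieves $\ell_0$. Moreover:
\begin{enumerate}
\item $\ell^*=\ell_0$ if $m\le\smin+\smax+t$, or $\smax+t\ge3\smin$, or $m\ge6\smin^2/(1-\theta)^2$.
\item $\ell^*\ge\ell_0-\theta$ for every $m$, provided
\begin{align}
\gamma\cdot\max\{\gamma+3,\ \smax-\smin+t+1\}\ge\smin.
\label{eq:cond}
\end{align}
This holds in particular if $e+1\le\smin-\sqrt{\smin}$.
\item In all cases $\ell^*\ge\ell_0-O(m^{1/3})$, with an absolute implied constant.\hfill$\square$
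\end{enumerate}
\end{thm}

\begin{remark}
Setting $\theta=0$ in~\eqref{eq:l0} gives the formula of~\cite{lt18,lt20}.
The gap $\theta$ in part~2 can occur. Take $S=\{s\}$ with $s\ge3$ odd, $t=1$, $e=0$ and $m=2s+2$, so that $\ell_0=s+1+\theta$. Pair the messages and send the $s+1$ sums of the pairs. No single message is revealed, and every user holds exactly one message of some pair.\hfill$\square$
\end{remark}

\begin{remark}
An arbitrary set $S$ of sizes lies between $\{\min S\}$ and $[\min S:\max S]$. So for every fixed $S$, $t$ and $e\le\min S-2$, part~1 gives $\ell^*=(e+1)m/\min S+O(1)$ as $m\to\infty$.\hfill$\square$
\end{remark}

The next theorem treats scalar codes and the last feasible value of $e$. In a \emph{scalar linear} code each message is one symbol of a finite field, and the server sends $\ell$ linear combinations, with zero error and zero leakage.

\begin{thm}
\label{thm:other}
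1) For $0\le e\le\smin-1$, every scalar linear code has
\begin{align*}
\ell\ge\max\Big\{\frac{m-\smin+1}{2},\ m-\smin\, m^{1/(e+1)}\Big\}.
\end{align*}
2) If $e=\smin-1\ge1$, then $\ell_0=m-\smin$ and
$\ell_0+2-\log_2(m-\smin+3)\le\ell^*\le\ell_0$.\hfill$\square$
\end{thm}

The lower bound in part~2 is attained for $S=\{2\}$, $t=e=1$ and $m=2^r-1$, by the syndrome with respect to the binary simplex code of dimension $r$.

We now prove Theorem~\ref{thm:main}.
Section~\ref{sub:ach} gives the code.
Sections~\ref{sub:blocks} and~\ref{sub:peeling} set up the two ingredients of the converse.
Section~\ref{sub:anym} proves the statements that hold for every $m$, and Section~\ref{sub:largem} treats large $m$.
Throughout,
\begin{align*}
a=\smin,\quad b=\smax+t-1,\quad c=e+1,\quad \lambda=1-\theta.
\end{align*}
Thus $\theta a=c$ and $\lambda a=\gamma=a-c$. In Theorem~\ref{thm:main} we have $\gamma\ge1$ and $a\ge2$.

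\subsection{Achievability}
\label{sub:ach}

We use coset coding~\cite{ow} with shares of two sizes, in the manner of a ramp scheme~\cite{bm}.
Suppose that the server sends the syndrome of a uniform vector with respect to an MDS code of dimension $p$. Given the syndrome, any $p$ coordinates of the vector are uniform, and they determine the others.
\begin{enumerate}
\item Send the syndrome of the $m$ messages with respect to an MDS code of dimension $a$. Every user decodes everything, and any $c\le a$ messages are independent of $x$. The length is $m-a$.
\item Split each message into $a$ symbols of a large field. Select all $a$ symbols of the first $b+1$ messages and $c$ symbols of each other message. Send the syndrome of the selected symbols with respect to an MDS code of dimension $ac$.
A user knows at least $ac$ selected symbols. It therefore decodes the first $b+1=\smax+t$ messages, at least $t$ of which are new. Any $c$ messages contain at most $ac$ selected symbols, so they are independent of $x$. The length is
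\begin{align*}
\frac{a(b+1)+c(m-b-1)-ac}{a}=\lambda(b+1)+\theta(m-a).
\end{align*}
\end{enumerate}
Hence $\ell^*\le\ell_0$.

\begin{example}
Let $S=\{3\}$, $t=1$ and $e=0$. The second code selects $m+8$ thirds of messages and has length $(m+5)/3$. By Theorem~\ref{thm:main} it is optimal for $m\ge122$, and within $1/3$ of optimal for $m\ge7$. Scalar linear codes need at least $(m-2)/2$ transmissions. Without security, four suffice.\hfill$\square$
\end{example}

\subsection{Converse Main Ingredient~1: Entropy of Blocks}
\label{sub:blocks}

Take $\epsilon$-valid codes with $\epsilon\to0$, $k\to\infty$ and lengths at most $\ell^*+o(1)$. Pass to a subsequence along which the sets $D_A$ are constant and
\begin{align*}
h(A)=\lim H(W_A\mid x)/k
\end{align*}
exists for every $A\subseteq[m]$. The function $h$ is nondecreasing and submodular, and $0\le h(A)\le|A|$. Since $H(W\mid x)\ge mk-H(x)$,
\begin{align}
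\ell^*\ge m-h([m]).
\label{eq:dual}
\end{align}
By~\eqref{eq:security} and the chain rule, $h(A)=|A|$ for $|A|\le c$. Hence
\begin{align}
h(A)\ge c\quad\text{whenever }|A|\ge c.
\label{eq:sec}
\end{align}

Let $\cl(A)=\{i:h(A+i)=h(A)\}$, the set of messages that can be decoded from $x$ and $W_A$. A \emph{block} is a set $Z$ with $\cl(Z)=Z$. By submodularity, blocks are closed under intersection, $\cl(A)$ is the smallest block containing $A$, and $h(\cl(A))=h(A)$. We also have that
\begin{align}
\text{no block has its size in }[a:b].
\label{eq:gap}
\end{align}
Indeed, such a block $Z$ would contain a user's set $A$ of size $\min\{|Z|,\smax\}$. By Fano's inequality it would contain $D_A$ too, although $|A|+t>|Z|$.
So a block with at least $a$ elements has at least $b+1$. We call such blocks \emph{large}.

Define the \emph{excess} of a block $Z$ by
\begin{align}
\varphi(Z)&=h(Z)-a-\lambda(|Z|-a-b-1)\notag\\
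&=h(Z)-c-\lambda(|Z|-b-1).
\label{eq:excess}
\end{align}
Then $m-h([m])=\lambda(b+1)+\theta(m-a)-\varphi([m])$, so
\begin{align}
\ell^*\ge\ell_0-\varphi([m]).
\label{eq:goal}
\end{align}
If $h([m])\le a$, then~\eqref{eq:dual} already gives $\ell^*\ge\ell_0$. From now on we assume $h([m])>a$, and our task is to bound $\varphi([m])$ from above.

\subsection{Converse Main Ingredient~2: Peeling}
\label{sub:peeling}

A \emph{step} of a block $Z$, with \emph{leader} $y$, is a set $U$ such that $y\in U\subseteq Z$, the set $Z\setminus U$ is a block, and $\cl((Z\setminus U)+y)=Z$. Its \emph{cost} and \emph{gain} are
\begin{align*}
\kappa(U)=h(Z)-h(Z\setminus U),\qquad g(U)=\lambda|U|-\kappa(U).
\end{align*}
Note that $0<\kappa(U)\le1$ and $\varphi(Z\setminus U)=\varphi(Z)+g(U)$. Removing a step of nonnegative gain therefore reduces our task to a smaller block.

Let $Z$ be a block with $h(Z)>a$. Choose an inclusion-minimal set $B$ with $\cl(B)=Z$. Then $|B|\ge h(Z)>a$. For $i\in B$ and $P\subseteq B$ put
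\begin{align}
U_i=Z\setminus\cl(B-i),\qquad U_P=\textstyle\bigcup_{i\in P}U_i.
\label{eq:Ui}
\end{align}
By minimality, $U_i$ is a step with leader $i$, and $U_i\cap B=\{i\}$. If $G\subseteq Z$ is a block, then so is $G\setminus U_P$.

We use three claims, proved in the Appendix. The first is the only place where security enters the proof of Theorem~\ref{thm:main}. The second restates the Frankl--Katona theorem. The third follows from the argument of~\cite{lt18,lt20}.

\begin{claim}
\label{cl:cost}
Let $V_1,\ldots,V_p$ be steps of a block $Z$ such that the leader of each lies in none of the others. Let $A\subseteq Z$ be an $a$-set containing these leaders. If at least $c$ elements of $\cl(A)$ lie outside $V_1\cup\dots\cup V_p$, then $\sum_i\kappa(V_i)\le\gamma$.
\end{claim}

\begin{claim}
\label{cl:fk}
Let $N_i$, $i\in M$, be subsets of a finite set $I$, and let $|I|<p\le|M|$. Then $|P|+|\bigcup_{i\in P}N_i|=p$ for some nonempty $P\subseteq M$.
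\end{claim}

\begin{claim}
\label{cl:size}
A block $Z$ with $h(Z)>a$ has $|Z|\ge a+b+2$.
\end{claim}

By Claim~\ref{cl:size}, $h([m])>a$ is impossible when $m\le a+b+1$. This proves the first case of part~1.

\subsection{Converse for Any Number of Messages}
\label{sub:anym}

Let $Z$, $B$ and $U_i$ be as in~\eqref{eq:Ui}. For an $a$-set $A\subseteq B$ put
\begin{align*}
I_A=\cl(A)\setminus A,\quad r_A=|I_A|,\quad d_A=\max\{c-r_A,0\}.
\end{align*}
The set $I_A$ is disjoint from $B$, and $r_A\ge1$ by~\eqref{eq:gap}. Say that $i\in B$ \emph{owns} $z$ if $z\in U_i$. All owners of an element of $I_A$ lie in $A$, because $\cl(A)\subseteq\cl(B-i)$ for $i\notin A$. We apply Claim~\ref{cl:fk} in two ways.

\emph{A user who decodes many messages yields a good step.}
Choose $I\subseteq I_A$ with $|I|=c-d_A$. Apply Claim~\ref{cl:fk} with $M=A$, $N_i=U_i\cap I$ and $p=a-d_A$. We obtain $P\subseteq A$ such that $U_P$ contains exactly $a-d_A$ of the $a+c-d_A$ elements of $A\cup I$. The other $c$ elements lie in $\cl(A)\setminus U_P$. By Claim~\ref{cl:cost}, $\sum_{i\in P}\kappa(U_i)\le\gamma$, while $\sum_{i\in P}|U_i|\ge a-d_A$. So some $i\in P$ has $(a-d_A)\kappa(U_i)\le\gamma|U_i|$, that is,
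\begin{align}
g(U_i)\ge-\kappa(U_i)\,d_A/a.
\label{eq:first}
\end{align}

\emph{If a user decodes few messages, they have many owners.}
We show that
\begin{align}
\text{every $z\in I_A$ has at least $a+1-r_A$ owners.}
\label{eq:second}
\end{align}
Otherwise there is a set $M\subseteq A$ of $r_A$ non-owners of $z$. Claim~\ref{cl:fk}, with $I=I_A-z$, $N_i=U_i\cap I_A$ and $p=r_A$, gives $P$ with $|U_P\cap\cl(A)|=r_A$. Then the block $\cl(A)\setminus U_P$ has size $a$, contrary to~\eqref{eq:gap}.

\subsubsection{A step of nonnegative gain}
Assume~\eqref{eq:cond}. We show that $g(U_i)\ge0$ for some $i\in B$. There are two cases.

{\it Case~a)} Some $A$ has $r_A\ge c$. Then $d_A=0$ and~\eqref{eq:first} applies.

{\it Case~b)} Every $A$ has $r_A\le c-1$.
Fix an $(a+1)$-set $B'\subseteq B$. For $j\in B'$ write $I_j=I_{B'-j}$ and $r_j=|I_j|$. Let $o(z)$ be the number of owners of $z$, and $\nu(z)$ the number of $j\in B'$ with $z\in I_j$. The indices counted by $\nu(z)$ are not owners of $z$. So~\eqref{eq:second} gives $\nu(z)\le r_j$ for $z\in I_j$, and
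\begin{align*}
\sum_{i\in B'}(|U_i|-1)&\ge\sum_{j\in B'}\sum_{z\in I_j}\frac{o(z)}{\nu(z)}\\
&\ge\sum_{j\in B'}(a+1-r_j)\ge(a+1)(\gamma+2).
\end{align*}
Hence some $|U_i|\ge\gamma+3$.
Next fix $A$, and remove the sets $U_i$, $i\in A$, from $\cl(A)$ one at a time. The resulting blocks go from size at least $b+1$ to size at most $r_A<a$. By~\eqref{eq:gap}, some $|U_i|\ge b-a+2=\smax-\smin+t+1$.
By~\eqref{eq:cond}, the largest $U_i$ thus satisfies $\lambda|U_i|\ge1\ge\kappa(U_i)$.

\subsubsection{Proof of part 2}
Let $Z$ be minimal among the blocks with $h(Z)>a$ and $\varphi(Z)\ge\varphi([m])$. Write $|Z|=a+b+1+j$, where $j\ge1$ by Claim~\ref{cl:size}. If $U$ is any step of $Z$ with $g(U)\ge0$, then minimality forces $h(Z\setminus U)\le a$, and so
\begin{align}
\varphi([m])\le\varphi(Z)\le\kappa(U)-\lambda j.
\label{eq:last}
\end{align}
We have just seen that such a step exists. Hence $\varphi([m])\le1-\lambda=\theta$, and~\eqref{eq:goal} gives part~2.

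\subsubsection{Case $\smax+t\ge3\smin$ of part 1}
Here $b+1\ge3a$, so~\eqref{eq:cond} holds. Keep $Z$ and $j$ as above. If $j\ge a$, then $\lambda j\ge1$ and~\eqref{eq:last} gives $\varphi([m])\le0$.

If $j<a$, any two large blocks inside $Z$ share at least $2(b+1)-|Z|=b+1-a-j>a$ elements. So the intersection $T$ of all the large blocks inside $Z$ is large. Take $B$ as in~\eqref{eq:Ui} and an $a$-set $A\subseteq B$. The blocks $\cl(A)$ and $\cl(B-i)$ are large, so $T\subseteq\cl(A)\setminus U_A$. By Claim~\ref{cl:cost}, some $i\in A$ has $\kappa(U_i)\le\gamma/a=\lambda$. This step has nonnegative gain, and~\eqref{eq:last} again gives $\varphi([m])\le0$.

\subsubsection{Proof of part 3}
Start from $Z=[m]$. While $h(Z)>a+1$, choose $B$ as in~\eqref{eq:Ui}, let $d=\min_Ad_A$, and remove a step $U$ with $g(U)\ge-\kappa(U)d/a$, which exists by~\eqref{eq:first}. The process ends at a block with $a<h(Z)\le a+1$. By Claim~\ref{cl:size} its excess is at most $\theta$.

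Consider a removal with $d\ge1$, and note that $d\le c-1$. By~\eqref{eq:second}, every $a$-set $A\subseteq B$ contains all the owners of some message that has at least $\gamma+d+1$ owners. For a given message and a uniformly random $A$, this happens with probability at most $(a/|B|)^{\gamma+d+1}$. The union bound gives
\begin{align*}
h(Z)\le|B|\le a\,m^{1/(\gamma+d+1)}.
\end{align*}
Each removal lowers $h$ by its cost, and $h$ stays above $a$. So for each $q\ge1$, the removals with $d\ge q$ have total cost at most $a(m^{1/(\gamma+q+1)}-1)$. Summing over $q$,
\begin{align*}
\varphi([m])\le\theta+\sum_{i=\gamma+2}^{a}(m^{1/i}-1).
\end{align*}
Here $i\ge3$. Each term with $4\le i\le\ln m$ is at most $m^{1/4}$, and each term with $i>\ln m$ is at most $2(\ln m)/i$. Since $a\le m$, the sum is $O(m^{1/3})$.

\subsection{Converse for a Large Number of Messages}
\label{sub:largem}

A \emph{minimal step} of a block $Z$ is the complement in $Z$ of a maximal proper sub-block. Any of its elements can serve as its leader. A subset of $Z$ that meets every minimal step has closure $Z$.
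Call $i\in Z$ \emph{loose} if $Z-i$ is a block, and let its gain be $g(\{i\})$. The minimal steps of size one are the loose messages, and the other minimal steps contain no loose message.

Put $\delta=\lambda/(a+1)$, and call a step $U$ \emph{rich} if $g(U)\ge\delta|U|$. The next two claims are proved in the Appendix.

\begin{claim}
\label{cl:disjoint}
If a block has $a$ pairwise disjoint minimal steps, each of size at least two, then one of them is rich.
\end{claim}

\begin{claim}
\label{cl:loose}
If a block $Z$ has $a$ loose messages, each of gain at most $\delta$, then $\varphi(Z)\le0$.
\end{claim}

Suppose that a block $Z$ has $\varphi(Z)>0$ and no rich step. By Claim~\ref{cl:loose} it has fewer than $a$ loose messages. All its steps have fewer than $2/\lambda$ elements, since otherwise $g(U)\ge\lambda|U|/2\ge\delta|U|$. By Claim~\ref{cl:disjoint}, a maximal disjoint family of minimal steps of size at least two has fewer than $a$ members. Its union, together with the loose messages, meets every minimal step. Therefore
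\begin{align}
h(Z)\le(a-1)(1+2/\lambda)<3a/\lambda.
\label{eq:small}
\end{align}

Now assume $\varphi([m])>0$. Starting from $[m]$, remove rich steps as long as $h(Z)\ge3a/\lambda$. This is possible by~\eqref{eq:small}, because the excess only grows. The final block $Z$ is large, since either $Z=[m]$ or $h(Z)\ge3a/\lambda-1>a$. It has $h(Z)<3a/\lambda$ and $\varphi(Z)>\delta(m-|Z|)$. By~\eqref{eq:excess},
\begin{align*}
\delta(m-b-1)\le\delta(m-|Z|)+\lambda(|Z|-b-1)<3a/\lambda.
\end{align*}
By Section~\ref{sub:anym}, $\varphi([m])>0$ also forces $b+1<3a$. Hence
\begin{align*}
m<3a+3a(a+1)/\lambda^2\le6a^2/\lambda^2.
\end{align*}
So $\varphi([m])\le0$ whenever $m\ge6a^2/\lambda^2$. With~\eqref{eq:goal}, this completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

For $e\le\smin-2$, we found the optimal length of secure consecutive complete--$S$ PICOD, apart from finitely many instances for each $\smin$. A single MDS syndrome on unequal portions of the messages attains it, and the converse uses only Shannon inequalities.
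We have not determined the exact length in the remaining instances, where~\eqref{eq:l0} can fail.
We also do not know whether the gap $\theta$ holds without condition~\eqref{eq:cond}. Only Case~b) of Section~\ref{sub:anym} uses that condition.

\appendix

\subsection{Proof of Claim~\ref{cl:cost}}
Let $F=\cl(A)\setminus\bigcup_iV_i$, and add the leaders to $F$ one at a time. Just before the leader of $V_i$ is added, the current set lies in $Z\setminus V_i$. By submodularity, adding it raises $h$ by at least $\kappa(V_i)$. All these sets lie in $\cl(A)$. So by~\eqref{eq:sec},
\begin{align*}
a\ge h(\cl(A))\ge h(F)+\sum_i\kappa(V_i)\ge c+\sum_i\kappa(V_i).
\end{align*}

\subsection{Proof of Claim~\ref{cl:fk}}
We recall the known argument~\cite{fk,lt18}. Shrink $M$ and enlarge $I$ until $|M|=p$ and $|I|=p-1$, and put $C_i=I\setminus N_i$. We need a nonempty $P$ with $|\bigcap_{i\in P}C_i|=|P|-1$, and we use induction on $p$.
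If some $C_i$ is empty, as happens for $p=1$, take $P=\{i\}$.
Otherwise let $\deg z$ count the indices $i$ with $z\in C_i$. Over the pairs $(i,z)$ with $z\in C_i$, the numbers $1/|C_i|$ sum to $p$, and the numbers $1/\deg z$ sum to at most $p-1$. So some pair has $\deg z>|C_i|$.
Choose $|C_i|$ indices $j\ne i$ with $z\in C_j$, and apply the induction hypothesis to the subsets $(C_j\cap C_i)-z$ of $C_i-z$. If it gives $P'$, then $P=P'+i$ works.

\subsection{Proof of Claim~\ref{cl:size}}
Take $B$ as in~\eqref{eq:Ui}, and put $I=Z\setminus B$ and $N_i=U_i\cap I$. Since $|B|\ge a+1$, it suffices to show $|I|\ge b+1$. Suppose that $|I|\le b$.
Following the dummy message idea of~\cite{lt18}, let $M$ consist of $B$ and $b-a$ dummy indices with $N_i=\emptyset$. Then $p=|Z|-a$ satisfies $|I|<p\le|M|$. Apply Claim~\ref{cl:fk} and discard the dummy indices from the resulting set. We obtain $P\subseteq B$ with $|Z|-b\le|U_P|\le|Z|-a$. The block $Z\setminus U_P$ contradicts~\eqref{eq:gap}.

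\subsection{Proof of Claim~\ref{cl:disjoint}}
Let the steps be $V_1,\ldots,V_a$. Let $A$ contain one element of each, and let $G=\cl(A)$. It suffices to find $P\subseteq[a]$ with
\begin{align}
\Big|G\setminus\bigcup_{i\in P}V_i\Big|\ge c,\qquad u:=\sum_{i\in P}|V_i|\ge a+1.
\label{eq:P}
\end{align}
Indeed, Claim~\ref{cl:cost} then gives $\sum_{i\in P}g(V_i)\ge\lambda(u-a)\ge\delta u$.

Put $n_i=|G\cap V_i|$, ordered so that $n_1\ge\dots\ge n_a\ge1$, and $n_0=|G\setminus\bigcup_iV_i|$. Each sum $\sigma_j=n_0+\dots+n_j$ is the size of a block, so $\sigma_j\ne a$. Also $\sigma_a\ge a$. Let $j$ be least with $\sigma_j\ge c$. If $j<a/2$, then $P=[j+1:a]$ satisfies~\eqref{eq:P}.

Suppose that $j\ge a/2$. We have $\sigma_{j-1}\le c-1\le a-2$. Moreover $n_j\ge2$, since otherwise the sums would rise from $\sigma_{j-1}$ to $\sigma_a$ in unit increments and hit $a$. So $2(j-1)\le\sigma_{j-1}\le a-2$. This forces $j=a/2$, $n_0=0$ and $n_1=\dots=n_{j-1}=2$. If $j\ge2$, then $n_j=2$ and $\sigma_j=a$, which is impossible. So $a=2$, $c=1$ and $n_1\ge3$, and $P=\{1\}$ satisfies~\eqref{eq:P}.

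\subsection{Proof of Claim~\ref{cl:loose}}
A loose message of $Z$ is loose in every sub-block that contains it, and by submodularity its gain there is no larger. Deleting loose messages from a large block leaves a large block, because the size drops by one each time and cannot equal $b$.

Let $A$ be the given set of $a$ loose messages. The block $\cl(A)$ is large, and hence so is $\cl(A)\setminus A$. Therefore $|\cl(A)|\ge a+b+1$ and $\varphi(\cl(A))\le0$. Claim~\ref{cl:cost} also gives $\sum_{i\in A}g(\{i\})\ge0$. We use induction on $|Z|$, with three cases.

{\it Case~a)} $Z$ has a loose message $j\notin A$. Delete the message of largest gain in $A+j$. This gain is nonnegative, and the other $a$ messages remain loose with gains at most $\delta$. The induction hypothesis applies.

{\it Case~b)} $Z$ has a minimal step $V$ with $|V|\ge2$. It is disjoint from $A$, so by induction it suffices to show $g(V)\ge0$. Choose $y\in V$ and an $(a-1)$-set $A'\subset A$, and put $G=\cl(A'+y)$. Both $G$ and $G\setminus A'$ are large.
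If $G\setminus A'\subseteq V$, then $|V|>a$ and $g(V)\ge\gamma-1\ge0$.
Otherwise the block $G\setminus V$ has at least $a$ elements. It is then large, and so is $G\setminus(V\cup A')$. Claim~\ref{cl:cost}, applied to $V$ and the steps $\{i\}$ for $i\in A'$, gives
\begin{align*}
\kappa(V)\le\lambda a-(a-1)(\lambda-\delta)\le2\lambda\le\lambda|V|.
\end{align*}

{\it Case~c)} Otherwise $A$ meets every minimal step. Then $Z=\cl(A)$ and $\varphi(Z)\le0$.

\subsection{Proof of Theorem~\ref{thm:other}}
1) We may assume that the $\ell$ transmissions are linearly independent. Measured in field symbols, $h(A)=H(W_A\mid x)$ is the rank function of a matroid of rank $m-\ell$, and it satisfies~\eqref{eq:sec} and~\eqref{eq:gap}. Let $B$ be a basis. If $|B|<a$, both bounds are immediate, so let $|B|\ge a$.
For each of the $\ell$ elements $z\notin B$, let $O_z\subseteq B$ be the set for which $O_z+z$ is a circuit. Then $|O_z|\ge c$ by~\eqref{eq:sec}. By~\eqref{eq:gap}, every $a$-subset of $B$ contains some $O_z$.
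Deleting one element of each $O_z$ from $B$ must leave fewer than $a$ elements, so $m-2\ell\le a-1$. The union bound for a random $a$-subset gives $m(a/|B|)^c\ge1$, so $m-\ell\le a\,m^{1/c}$.

2) The first code of Section~\ref{sub:ach} gives the upper bound. For the lower bound we adapt the doubling argument for Sylvester matroids~\cite{murty}. Define $h$ as in Section~\ref{sub:blocks}, now with $c=a\ge2$. If $A$ is an $a$-set, then every $a$-subset of $\cl(A)$ has $h$-value $a$, and so has closure $\cl(A)$.

Fix an $(a-2)$-set $Y$, which is a block. Let $F\supseteq Y$ be a block, and let $i\notin F$. For $j\in F\setminus Y$ put $L_j=\cl(Y+i+j)$. Then $L_j\cap F=Y+j$, since $a$ common elements would give $L_j\subseteq F$. So the blocks $L_j$ are distinct, and any two of them meet exactly in $Y+i$. Each has at least $a+1$ elements by~\eqref{eq:gap}. Hence
\begin{align*}
|\cl(F+i)\setminus Y|+1\ge2(|F\setminus Y|+1).
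\end{align*}
Starting from $F=Y$, we reach $[m]$ after adding at most $\log_2(m-a+3)$ elements. Thus $h([m])\le a-2+\log_2(m-a+3)$, and~\eqref{eq:dual} finishes the proof.

\end{document}
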